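# Variational Learning with Approximate Lie Group Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie group Bayesian learning rule never leaves the set of valid natural parameters, while its linearization, the ordinary Bayesian learning rule, can. For Gaussians, one more term of the exponential series restores validity at every step size. We ask which approximations of the exponential have this property for a general open exponential family with a transitive group. We prove that a polynomial can have it if and only if the constraint is a symmetric cone and the group induces all of its infinitesimal automorphisms. For algebraic groups, with a canonical choice of update direction, we determine every function that has it. The answer depends only on a half-integer, the height of the action, and is the class of exponentially convex functions of that order. Above height two, the exponential is the only valid function that is accurate to second order.

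## 1 Introduction

Variational learning fits a distribution over the parameters of a model, and the parameters of that distribution are usually constrained. The Bayesian learning rule (BLR) of Khan and Rue (2023) moves the natural parameter of an exponential family along a straight line, so a long step can produce an indefinite precision matrix. Lin et al. (2020) repair this for Gaussians and several other families by adding a term quadratic in the step size. For a precision matrix their update is a known retraction on positive definite matrices (Jeuris et al., 2012).

The Lie group rule (LG-BLR) of Kıral et al. (2023) avoids the difficulty by moving along group orbits. Recently, Kıral et al. (2026) proved that wherever both rules apply, truncating the exponential in LG-BLR at first order gives the BLR. For the Gaussian precision they also note that truncating at second order gives the update of Lin et al. (2020). A similar expansion appears in Lin et al. (2021, Sec. 3.2). Since the first-order statement holds for every group, one might expect the second-order repair to be general too.

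In this work we replace the exponential, acting on natural parameters, by an arbitrary function $r$, and ask when every step remains valid. Our main result, Theorem 11, covers a class of groups that includes the algebraic ones. With a canonical choice of direction, every step is valid exactly when $r>0$ and the matrices $[r(x_i+x_j)]$ are positive semidefinite up to a size $h$ determined by the action. There are three regimes.

- For $h=1$, every positive function works, including every even truncation.
- For $1<h\le 2$, approximations of any order exist, but they all lie above $e^x$.
- For $h>2$, accuracy to second order forces $r=\exp$.

Theorem 15 allows any connected group and any choice of direction. It shows that polynomials, and even entire functions of subexponential growth, work only for symmetric cones. This excludes Gaussians in three variables with one conditional independence.

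The closest earlier results are the order barriers of numerical analysis. Rational approximations of the exponential that preserve positivity unconditionally have order at most one (Bolley and Crouzeix, 1978). The same holds for direct discretizations of Riccati and Lyapunov equations that preserve definiteness (Dieci and Eirola, 1994). There the generator is prescribed and may be arbitrary. Here it lies in a given Lie algebra and only its value at the current point is prescribed, which is how the Gaussian update escapes those barriers. Our tools are the structure theory of homogeneous cones (Vinberg, 1963; Ishi, 2015) and a Schur product theorem for such cones. For symmetric cones, a Schur product theorem was given by Gowda et al. (2012).

## 2 Background on the Two Learning Rules

We recall the setting of Kıral et al. (2026), state the question, and try it on two Gaussian families.

### 2.1 The Joint Setting

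**Setup 1 (Open family with a transitive group).** Let $\mathcal Q=\{q_\lambda:\lambda\in\Omega\}$, with $q_\lambda\propto e^{-\langle\lambda,\mathbf T\rangle}$, be an exponential family in a minimal realization. Assume that $\Omega$ is open in the natural parameter space $V^*$ and that $\Omega\ne V^*$. A connected Lie group $G$, with Lie algebra $\mathfrak g$, acts transitively on $\mathcal Q$ by pushforward. Fix $\lambda_0\in\Omega$.

If $\Omega=V^*$ there is no constraint to keep. The group acts on natural parameters by affine maps (Kıral et al., 2026, Sec. 4). We append a constant coordinate, identifying $\Omega$ with $\{1\}\times\Omega\subset\mathbb R\oplus V^*$, so that the action becomes a linear representation $\pi^*$.

Call $Y\in\mathfrak g$ a *lift* of $v\in V^*$ if $\mathrm d\pi^*[Y]\lambda_0=v$. At the point $\lambda=\pi^*(g)\lambda_0$, LG-BLR for the variational objective $\mathcal E$ is

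$$\lambda^{\text{updated}}=\pi^*(g)\exp\big(-\alpha\,\mathrm d\pi^*[\hat Y]\big)\lambda_0,$$

where $\hat Y$ is any lift of $\pi^*(g)^{-1}\widetilde\nabla\mathcal E$ and $\widetilde\nabla$ is the natural gradient (Kıral et al., 2026, Sec. 5). Every direction occurs for some bounded smooth loss $\ell$, because $\ell\mapsto\operatorname{Cov}_{q_\lambda}(\ell,\mathbf T)$ is onto by minimality.

### 2.2 Replacing the Exponential

A *step function* is a smooth $r:\mathbb R\to\mathbb R$ with $r(0)=r'(0)=1$. When $r$ is entire it defines the update

$$\lambda^{\text{updated}}=\pi^*(g)\,r\big(-\alpha\,\mathrm d\pi^*[\hat Y]\big)\lambda_0. \tag{1}$$

The BLR is $r(x)=1+x$, and LG-BLR is $r(x)=e^x$. We call $r$ *accurate to second order* if $r''(0)=1$. Since $\pi^*(g)$ preserves $\Omega$, it is enough to study validity when $g$ is the identity.

For a matrix $X$ with real spectrum, $r(X)$ is defined for every smooth $r$ by Hermite interpolation at the eigenvalues. It depends continuously on such $X$, because divided differences are continuous.

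### 2.3 An Example: Dense and Sparse Gaussians

The affine map $\theta\mapsto A\theta+b$ sends the precision $S$ of a Gaussian to $TST^\top$, where $T=A^{-\top}$. The only constraint is $S\succ0$. For a square matrix $U$ write

$$\rho(U)x=Ux+xU^\top,$$

which is the infinitesimal action on precisions.

With the full affine group, every direction at $S=I$ has a lift with $U$ symmetric. Then $r(\rho(U))I=r(2U)$, which is positive definite whenever $r>0$. The choice $r(x)=1+x+x^2/2$ gives the precision update of Lin et al. (2020).

Now take three variables and require $S_{12}=0$. The lower triangular $T$ with positive diagonal and $T_{21}=0$ act transitively on these precisions. Let $U$ have ones in positions $(3,1)$ and $(3,3)$ and zeros elsewhere. Then $U^2=U$, and the submatrix of $r(t\rho(U))I$ on rows and columns $1,3$ is

$$\begin{pmatrix}1&r(t)-1\\ r(t)-1&2r(2t)-2r(t)+1\end{pmatrix}.$$

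Its determinant is $2r(2t)-r(t)^2$. This is negative at $t=3$ for the second-order truncation, and at large $t$ for every polynomial step function. Section 5 shows that no other group or lift can remove this failure.

## 3 Structure of the Parameter Domain

After Lemma 2, our proofs use only that a connected group acts affinely and transitively on a convex open set.

### 3.1 The Constrained Part of the Natural Parameter

The following is an instance of the convexity of homogeneous Hessian domains (Shima, 1980).

**Lemma 2.** *The set $\Omega$ is convex.*

*Proof.* Let $\Omega^\circ$ be the interior of the convex set of normalizable parameters, with the Fisher metric. The open subset $\Omega$ has a transitive group of isometries, so it is complete. A complete Riemannian manifold is not a proper open subset of a connected one. Hence $\Omega=\Omega^\circ$. ∎

Let $V_0=\{u\in V^*:\Omega+\mathbb Ru=\Omega\}$. The quotient $D=\Omega/V_0$ is convex and contains no line, and $\Omega$ is its full preimage. An update is therefore valid exactly when its image lies in $D$. For Gaussians, $D$ is the set of precisions. A bar will denote passage to the quotient, so that $Y\in\mathfrak g$ induces an operator $\bar Y\in\bar{\mathfrak g}$ on $\mathbb R\oplus V^*/V_0$.

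### 3.2 A Matrix Realization

**Setup 3 (Split action).** In addition to Setup 1, assume that $\pi^*(G)$ has a connected subgroup that is triangularizable over $\mathbb R$ and transitive on $\Omega$.

This holds when $\pi^*(G)$ is the identity component of a real algebraic group. Such a group is a product $HK$, with $H$ connected and triangularizable and $K$ compact (Vinberg, 1961). The barycenter of a $K$-orbit is a fixed point of $K$ in $\Omega$, so $H$ is transitive.

We use the following description of a homogeneous convex cone containing no line (Ishi, 2015; see also Ishi and Kołodziejek, 2016, Sec. 3.1). The cone is linearly isomorphic to the set of positive definite elements of a space $\mathcal Z$ of symmetric block matrices. The blocks are indexed by $0,\dots,n$. Diagonal blocks are scalar matrices $x_{ii}I_{n_i}$, and for $i<j$ the block $(j,i)$ ranges over a linear space $\mathcal V_{ji}$. For $i<j<k$,

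$$\mathcal V_{kj}\mathcal V_{ji}\subset\mathcal V_{ki},\qquad \mathcal V_{ki}\mathcal V_{ji}^\top\subset\mathcal V_{kj},\qquad BB^\top\in\mathbb RI_{n_j}\quad(B\in\mathcal V_{ji}), \tag{2}$$

the last condition holding for all $i<j$. The lower triangular matrices $T$ with positive scalar diagonal blocks and $T_{ji}\in\mathcal V_{ji}$ act simply transitively by $x\mapsto TxT^\top$. Every connected, triangularizable, transitive group of automorphisms is conjugate to this one (Vinberg, 1963, Ch. I). We identify a block with the full matrix that is zero elsewhere, and write $E_i$ for the identity in block $(i,i)$.

Apply this to the cone $\mathbb R_{>0}D$ and to the group generated by dilations and the subgroup of Setup 3. We may assume that this group is the triangular group above, and that $\bar\lambda_0=I$.

The constant coordinate is a joint eigenfunctional of this group, with value $1$ at $I$. The diagonal subgroup acts on different blocks by different characters, so the functional is $x_{kk}$ for some $k$. It is invariant under $T=I+B$ for $B\in\mathcal V_{ki}$, which forces $\mathcal V_{ki}=0$ for all $i<k$. Moving $k$ to the front then preserves (2). Hence we may assume

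$$D=\{x\in\mathcal Z:\ x\succ0,\ x_{00}=1\}.$$

The triangular subgroup has Lie algebra $\mathfrak t=\mathfrak a\oplus\mathfrak u\subset\bar{\mathfrak g}$, where

$$\mathfrak a=\Big\{\rho\Big(\sum_i a_iE_i\Big):a_0=0\Big\},\qquad \mathfrak u=\bigoplus_{i<j}\rho(\mathcal V_{ji}).$$

With $\mathfrak k=\{W\in\bar{\mathfrak g}:WI=0\}$ we have $\bar{\mathfrak g}=\mathfrak k\oplus\mathfrak t$.

Let $\varphi$ be the characteristic function of the cone. It satisfies $\varphi(gx)=|\det g|^{-1}\varphi(x)$ for automorphisms $g$, and $\log\varphi$ has positive definite Hessian (Vinberg, 1963, Ch. I). We take the Hessian at $I$ as the inner product on $\mathcal Z$, and put $\xi=-\mathrm d\log\varphi|_I$. Differentiating the transformation law gives, for every infinitesimal automorphism $X$,

$$\xi(XI)=\operatorname{Tr}X,\qquad \langle XI,y\rangle=\xi(Xy). \tag{3}$$

Taking $X=\rho(B)$ for single blocks $B$ shows that different blocks are orthogonal, and that $\xi(y)=\langle I,y\rangle=\sum_i d_iy_{ii}$ with all $d_i>0$. In particular the elements of $\mathfrak a$ are self-adjoint. Each $W\in\mathfrak k$ is skew-adjoint and satisfies $\xi\circ W=0$.

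### 3.3 Reduced Lifts and the Height

Let $\beta(X,X')=\operatorname{Tr}(XX')$ on $\bar{\mathfrak g}$. Its radical $\mathfrak n$ is an ideal. Let $\mathfrak p$ be the space of self-adjoint elements of $\bar{\mathfrak g}$. The next lemma is a form of the Levi and Cartan decompositions, and we prove it in Appendix A.1.

**Lemma 4.** *Under Setup 3:*

1. *$\bar{\mathfrak g}=\mathfrak k\oplus\mathfrak p\oplus\mathfrak n$, and the sum is $\beta$-orthogonal.*
2. *$\mathfrak n=\rho(\mathcal N)$, where $\mathcal N=\bigoplus_{i<j}\mathcal N_{ji}$ and $\mathcal N_{ji}\subset\mathcal V_{ji}$. Moreover $\mathcal V_{kj}\mathcal N_{ji}\subset\mathcal N_{ki}$.*
3. *An element of $\mathfrak p$ commuting with $\mathfrak a$ lies in $\mathfrak a$. Every element of $\mathfrak p$ is conjugate into $\mathfrak a$ by an automorphism of $D$ that fixes $I$ and normalizes $\bar{\mathfrak g}$.*

**Definition 5.** An element $Y\in\mathfrak g$ is *reduced* if $\beta(\bar Y,\mathfrak k)=0$, that is, if $\bar Y\in\mathfrak p\oplus\mathfrak n$. A step function is *safe* if $r(\bar Y)\bar\lambda_0\in D$ for every reduced $Y$.

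Reduced elements form a linear space, so safety covers all step sizes. By Lemma 4 a reduced $\bar Y$ is conjugate into $\mathfrak t$. It therefore has real spectrum, and $r(\bar Y)$ is defined. For dense Gaussians the reduced lift is the symmetric one, and for a triangular group every lift is reduced.

Every direction has a reduced lift. Indeed, a preimage of $W\in\mathfrak k$ can be written as $W'+U'$, with $W'$ annihilating $\lambda_0$ and $U'$ in the triangular subalgebra. Then $\bar U'\in\mathfrak k\cap\mathfrak t=0$, so $\bar W'=W$. The $\mathfrak k$-component of any lift can thus be subtracted, and the resulting $\bar Y$ is unique.

The *size* of a finite set of real numbers is its cardinality, except that the number $0$ counts as one half. A *chain* is a set of indices $i_0<\dots<i_p$ with $\mathcal V_{i_ki_{k-1}}\neq0$ for $1\le k\le p$. It is *active* if $p=0$ or $\mathcal N_{i_1i_0}\ne0$.

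**Definition 6.** The *height* $h$ of the action is the largest size of an active chain. A step function is *exponentially convex of order $h$* if $r>0$ and

$$[\,r(x+y)\,]_{x,y\in F}\succeq0\quad\text{for every finite }F\subset\mathbb R\text{ of size at most }h.$$

The height may be computed in any realization as above. It lies in $\{1,\tfrac32,2,\dots\}$, and it equals $1$ exactly when $\mathfrak n=0$.

### 3.4 Some Examples of Heights

**Example 7.** In the following Gaussian families on $\mathbb R^P$, the mean is free and the group contains all translations. Diagonal entries of triangular factors and determinants of full blocks are positive.

| Precision $S$ | Matrices $T=A^{-\top}$ | $\mathcal N$ | $h$ |
|---|---|---|---|
| arbitrary | all | $0$ | $1$ |
| diagonal | diagonal | $0$ | $1$ |
| arbitrary | lower triangular | strictly lower part | $P$ |
| $S_{11}=1$, $P\ge2$ | lower triangular, $T_{11}=1$ | strictly lower part | $P-\frac12$ |
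| diagonal leading block of size $P-p\ge2$, with $p\ge1$ | $\begin{pmatrix}\text{diagonal}&0\\ *&*\end{pmatrix}$ | lower left block | $p+1$ |

In the fourth row the first variable plays the role of the index $0$. In the other rows that index is isolated. Every possible height thus occurs.

The last row describes local variables that are independent given $p$ global ones. Its cone is not symmetric. Faces of symmetric cones are symmetric, while this one has as a face the five-dimensional nonsymmetric cone of Section 2.3, known as the dual Vinberg cone.

## 4 Safe Step Functions

We assume Setup 3 throughout this section. The plan is to diagonalize the update direction, after which $r$ acts by multiplying each block by a number.

### 4.1 A Schur Product Lemma

For a symmetric matrix $m=(m_{jk})_{0\le j,k\le n}$ and $x\in\mathcal Z$, let $m\circ x$ be obtained by multiplying block $(j,k)$ of $x$ by $m_{jk}$.

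A *column at $i$* is a block column $c$ with $c_j=0$ for $j<i$, with $c_i$ scalar, and with $c_j\in\mathcal V_{ji}$ for $j>i$. By (2), $cc^\top\in\mathcal Z$. Let $c'$ be $c$ with its $i$th block set to zero. If $m_{ii}>0$, comparing blocks gives

$$m\circ cc^\top=\tilde c\tilde c^\top+m^{(i)}\circ c'c'^\top,\qquad \tilde c_j=\frac{m_{ji}}{\sqrt{m_{ii}}}\,c_j,\qquad m^{(i)}_{jk}=m_{jk}-\frac{m_{ji}m_{ki}}{m_{ii}}. \tag{4}$$

If the principal submatrix of $m$ on $\{i\}\cup C$ is positive semidefinite, then so is that of its Schur complement $m^{(i)}$ on $C$.

**Lemma 8.** *Let $x\in\mathcal Z$ be positive semidefinite and supported on the blocks $J\times J$. If $m$ is positive semidefinite on every chain contained in $J$, then $m\circ x\succeq0$.*

*Proof.* We use induction on $|J|$, the empty case being trivial. Let $i=\min J$. By adding $\varepsilon$ to $m_{ii}$ and $x_{ii}$ and letting $\varepsilon\downarrow0$, we may assume both are positive.

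Let $c$ be the $i$th block column of $x$ divided by $\sqrt{x_{ii}}$. The Schur complement $x-cc^\top$ lies in $\mathcal Z$, is positive semidefinite, and is supported on $J\setminus\{i\}$. By induction, $m\circ(x-cc^\top)\succeq0$.

The matrix $c'c'^\top\in\mathcal Z$ is supported on $J'=\{j\in J:j>i,\ \mathcal V_{ji}\ne0\}$. Adding $i$ to a chain in $J'$ gives a chain in $J$, so $m^{(i)}$ is positive semidefinite on chains in $J'$. By induction and (4), $m\circ cc^\top\succeq0$. ∎

To connect this with the update, let $\Delta=\sum_ia_iE_i$ with $a_0=0$, and let $T\in I+\mathcal N$. The operator $\rho(\Delta)$ multiplies block $(j,k)$ by $a_j+a_k$. Conjugating by $x\mapsto TxT^\top$ gives

$$r\big(\rho(T^{-1}\Delta T)\big)I=T^{-1}\big(m\circ TT^\top\big)T^{-\top},\qquad m_{jk}=r(a_j+a_k). \tag{5}$$

By Lemma 4, $\mathcal N$ is closed under products. Hence $T^{-1}\Delta T=\Delta+T^{-1}[\Delta,T]$ lies in $\Delta+\mathcal N$, and the direction in (5) is reduced.

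### 4.2 Sufficiency

**Proposition 9.** *A step function that is exponentially convex of order $h$ is safe.*

*Proof.* By Lemma 4 it suffices to consider $X=\rho(\Delta+N)$ with $N\in\mathcal N$. Since $r(0)=1$, we have $(r(X)I)_{00}=1$. We prove that

$$r(X)I\succeq0\qquad\text{and}\qquad\det\big(r(X)I\big)\ge\prod_i r(2a_i)^{n_i}. \tag{6}$$

These imply $r(X)I\in D$, because $r>0$. Both statements pass to limits in $\Delta$, so we may assume that the $a_i$ are distinct.

Consider the linear map $M\mapsto[\Delta,M]-MN$ on $\mathcal N$. Its first term multiplies $\mathcal N_{ji}$ by $a_j-a_i\neq0$, and its second moves blocks strictly further from the diagonal. It is therefore invertible. Let $M$ be the preimage of $N$, and put $T=I+M$. Then $T(\Delta+N)=\Delta T$, so (5) applies.

Write $TT^\top=\sum_iT_iT_i^\top$, where $T_i$ is the $i$th block column of $T$. Its part $T_i'$ is supported on $J_i=\{j>i:\mathcal N_{ji}\ne0\}$. If $C\subset J_i$ is a chain, then $\{i\}\cup C$ is an active chain. The corresponding set of numbers $a_j$ has the same size, which is at most $h$. So $m$ is positive semidefinite on $\{i\}\cup C$, and $m^{(i)}$ is positive semidefinite on $C$.

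Lemma 8 now gives $m^{(i)}\circ T_i'T_i'^\top\succeq0$. Summing (4) over the columns yields $m\circ TT^\top\succeq\tilde T\tilde T^\top$, where $\tilde T$ is lower triangular with diagonal blocks $\sqrt{m_{ii}}\,I_{n_i}$. Since $\det T=1$, this proves (6). ∎

The determinant bound in (6) is an analogue of Oppenheim's inequality for Hadamard products.

### 4.3 Necessity

**Proposition 10.** *A safe step function is exponentially convex of order $h$.*

*Proof.* The directions $\rho(aE_1)$ show that $r>0$, which settles the case $h=1$. Otherwise take an active chain $i_0<\dots<i_p$ of size $h$, and a set $F$ of size at most $h$. If $i_0\ne0$, then $F$ has at most $p+1$ elements. If $i_0=0$, it has at most $p$ nonzero elements. In both cases we can choose $\Delta$, with $a_0=0$, so that $F\subset\{a_{i_0},\dots,a_{i_p}\}$.

Choose $B_1\in\mathcal N_{i_1i_0}$ and $B_k\in\mathcal V_{i_ki_{k-1}}$ for $k\geq2$, scaled so that each $B_kB_k^\top$ is an identity block. Then $C_k=B_k\cdots B_1$ lies in $\mathcal N_{i_ki_0}$. Take a unit vector $w_p$ in block $i_p$, and set $w_{k-1}=B_k^\top w_k$. All the $w_k$ are unit vectors, and $C_k^\top w_k=w_0$.

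For $s>0$ let $T=I+s\sum_{k=1}^pC_k$. Then $TT^\top=cc^\top+I-E_{i_0}$, where $c$ is block column $i_0$ of $T$. Given real numbers $\gamma_0,\dots,\gamma_p$, put $w=\gamma_0w_0+s^{-1}\sum_{k\ge1}\gamma_kw_k$. By safety and (5),

$$0\le w^\top(m\circ TT^\top)w=\sum_{k,l=0}^p\gamma_k\gamma_l\,r(a_{i_k}+a_{i_l})+\frac1{s^2}\sum_{k=1}^p\gamma_k^2\,r(2a_{i_k}).$$

Letting $s\to\infty$ finishes the proof. ∎

### 4.4 Assembling the Pieces

Propositions 9 and 10 together give the classification.

**Theorem 11.** *Let $\mathcal Q$ be an open exponential family with a transitive split action of height $h$, as in Setups 1 and 3. A step function keeps the natural parameter valid, for all reduced directions and all step sizes, if and only if it is exponentially convex of order $h$.*

**Corollary 12.** *In the setting of Theorem 11:*

1. *If $h=1$, the safe step functions are the positive ones. They include the Taylor polynomials of $e^x$ of degrees $2,4,6,\dots$*
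2. *If $h>1$, every safe step function satisfies $r(x)\ge e^x$ on $\mathbb R$.*
3. *If $h\le2$, every log-convex step function is safe, for example $\exp(x+x^{2k})$ with $k\geq1$. For $h=2$ there are no others.*
4. *If $h>2$, the only safe step function that is accurate to second order is $e^x$.*

*Proof.* Part 1 is immediate, since the even Taylor polynomials are positive.

For part 2, the set $\{0,x\}$ gives $r(2x)\ge r(x)^2$. Hence $r(x)\ge r(x/2^k)^{2^k}$, which tends to $e^x$.

For part 3, order two means that $r>0$ and $r(x+y)^2\le r(2x)r(2y)$. This is convexity of $\log r$.

For part 4, use the set $\{0,x,y\}$, of size at most $5/2$. The Schur complement at $0$ gives

$$\big(r(x+y)-r(x)r(y)\big)^2\le\big(r(2x)-r(x)^2\big)\big(r(2y)-r(y)^2\big).$$

Dividing by $y^2$ and letting $y\to0$, we obtain

$$\big(r'(x)-r(x)\big)^2\le\big(r''(0)-1\big)\big(r(2x)-r(x)^2\big).$$

If $r''(0)=1$, then $r'=r$. ∎

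A continuous function on $\mathbb R$ for which all the matrices $[r(x_i+x_j)]$ are positive semidefinite is the two-sided Laplace transform of a positive measure, and conversely (Widder, 1941, Ch. VI). By Example 7, the step functions that are safe for *every* split action are therefore exactly those of the form $r(x)=\mathbb E[e^{sx}]$, for a real random variable $s$ of mean one. These are the averages of LG-BLR over a random step size.

## 5 Polynomial Rules and Symmetric Cones

Corollary 12 rules out polynomials for $h>1$ when reduced lifts are used. It leaves open whether adding a suitable rotation $W\in\mathfrak k$ could restore validity. We now show that it cannot, even if $W$ depends on the step size, and we remove the assumption that the action is split.

### 5.1 A Direction That No Lift Repairs

For $J\subset\{1,\dots,n\}$ write $E_J=\sum_{j\in J}E_j$. The following lemma is proved in Appendix A.2.

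**Lemma 13.** *Under Setup 3, if $\mathfrak n\ne0$, there are $J\subset\{1,\dots,n\}$ and a nonzero $N\in\mathfrak n$ such that $Z=\rho(E_J)$ commutes with $\mathfrak k$ and $[Z,N]=N$.*

**Proposition 14.** *With $Z$ and $N$ as in Lemma 13, there is a constant $C$ with the following property. For each $W\in\mathfrak k$ there is $\omega\in\mathbb R$ such that, for every entire step function $r$ and every real $t$,*

$$r\big(t(Z+N+W)\big)I\in D\quad\Longrightarrow\quad\big|r\big(t(1+\mathrm i\omega)\big)\big|^2\le C(1+\omega^2)\,r(2t). \tag{7}$$

*Proof.* Let $\mathcal Z_k$ be the eigenspace of $Z$ with eigenvalue $k\in\{0,1,2\}$. It consists of the blocks with $k$ of their two indices in $J$. The operator $W$ preserves each $\mathcal Z_k$, and it annihilates $E_J=\frac12ZI$ and $I-E_J$. Put $b=NI\in\mathcal Z_1$, which is nonzero because $\mathfrak n\cap\mathfrak k=0$.

The map $\operatorname{ad}W$ preserves $\{M\in\mathfrak n:[Z,M]=M\}$ and has imaginary spectrum. This space therefore contains an $M$ with $M+[W,M]=N$. The eigenvalues of $\operatorname{ad}Z$ on $\mathfrak u$ lie in $\{0,\pm1\}$, so $[N,M]=0$. It follows that

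$$e^{-M}(Z+W)e^M=Z+W+N.$$

Put $u=MI\in\mathcal Z_1$. Then $(1+W)u=b$, so $\|u\|\le\|b\|$. As $M$ raises the grading by one,

$$e^MI=(I-E_J)+u+y,\qquad y=E_J+\tfrac12Mu\in\mathcal Z_2.$$

By (3), $\xi(y)=\xi(E_J)+\frac12\|u\|^2$. This is positive and bounded independently of $W$.

Assume the hypothesis of (7). Since $e^M$ preserves $D$, the matrix $x=r(t(Z+W))e^MI$ lies in $D$. Using $\xi\circ W=0$, its components satisfy

$$x_0=I-E_J,\qquad x_1=r\big(t(1+W)\big)(1+W)^{-1}b,\qquad \xi(x_2)=r(2t)\,\xi(y).$$

Grouping the indices by $J$, write $x=\begin{pmatrix}I&B^\top\\B&x_2\end{pmatrix}$. Positive definiteness gives $x_2\succeq BB^\top$. On positive semidefinite elements of $\mathcal Z$ the matrix trace is comparable to $\xi$. Hence $\|x_1\|^2\le C_1r(2t)$, with $C_1$ independent of $W$, $r$ and $t$.

Finally, decompose $b=\sum_\omega b_\omega$ into orthogonal complex eigenvectors, with $Wb_\omega=\mathrm i\omega b_\omega$. Then

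$$\|x_1\|^2=\sum_\omega\frac{|r(t(1+\mathrm i\omega))|^2}{1+\omega^2}\,\|b_\omega\|^2.$$

Some $\omega$ has $\|b_\omega\|^2\ge\|b\|^2/\dim\mathcal Z$, and this $\omega$ satisfies (7). ∎

### 5.2 The Characterization

A *symmetric cone* is a homogeneous open convex cone that is self-dual for some inner product. It is the set of elements with positive eigenvalues in a Euclidean Jordan algebra, and any of its points can serve as the unit. Its automorphism algebra is reductive. The self-adjoint part consists of the multiplication operators $L_x$, and the skew-adjoint part is the algebra of derivations, which is the stabilizer of the unit (Faraut and Korányi, 1994, Ch. III). The derivations are spanned by the commutators $[L_x,L_y]$ (Jacobson, 1949).

**Theorem 15.** *Under Setup 1 alone, the following are equivalent.*

1. *For some polynomial step function $r$, every $v\in V^*$ has a lift $Y$ with $r(\bar Y)\bar\lambda_0\in D$.*
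2. *For some entire step function with $r(z)=O(e^{\varepsilon|z|})$ for all $\varepsilon>0$, every $v$ has a lift $Y$ with $r(\alpha\bar Y)\bar\lambda_0\in D$ for all $\alpha>0$.*
3. *Every $v$ has a lift $Y$, with $\bar Y$ of real spectrum, such that $r(\alpha\bar Y)\bar\lambda_0\in D$ for all $\alpha$ and all positive step functions $r$.*
4. *Up to translation $D$ is a symmetric cone, and $\bar{\mathfrak g}$ is its full automorphism algebra.*

*Proof.* Statement 3 implies statements 1 and 2, with $r(x)=1+x+x^2/2$. We first show, in three steps, that each of 1 and 2 implies 4.

*Reduction to a split action.* Let $G'$ be the identity component of the Zariski closure of the group induced on the quotient. In the affine hull of $D$, the points whose $G$-orbit is not open form an invariant algebraic set. The components of its complement are $G$-orbits, and $D$ is one of them. Hence $G'$ preserves $D$.

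The action of $G'$ is split, and it inherits statement 1 or 2 because it has more lifts. In the next two steps $\mathfrak k,\mathfrak p,\mathfrak n$ refer to its Lie algebra $\mathfrak g'$.

*The radical vanishes.* Suppose that $\mathfrak n\neq0$. For $t\ne0$, the lifts of $t(Z+N)I$ are the operators $t(Z+N+W)$ with $W\in\mathfrak k$.

Assume statement 1, with $r$ of degree $k\ge1$. For large $t$ we have $|r(t(1+\mathrm i\omega))|^2\ge c\,t^{2k}(1+\omega^2)^k$, with $c>0$ independent of $\omega$. Then (7) gives $c\,t^{2k}\le C\,r(2t)=O(t^k)$, a contradiction.

Assume instead statement 2. Then (7) holds for all $t>0$ with a single $\omega$. Since $r$ is real on $\mathbb R$, there is a constant $C'$ with $|r(t(1\pm\mathrm i\omega))|^2\le C'r(2t)$. For $\varepsilon>0$ let $f(z)=r(z)e^{-\varepsilon z}$. This function tends to zero at infinity in the sector $\{\operatorname{Re}z\ge0,\ |\operatorname{Im}z|\le|\omega|\operatorname{Re}z\}$, so $\mu=\sup_{t\ge0}|f(t)|$ is finite. On the boundary rays,

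$$|f(t(1\pm\mathrm i\omega))|^2\le C'|f(2t)|\le C'\mu.$$

The maximum principle gives $\mu^2\le C'\mu$, which is immediate if $\omega=0$. Letting $\varepsilon\to0$ shows that $|r|\le C'$ on $[0,\infty)$. The opposite direction bounds $r$ on $(-\infty,0]$ in the same way. An entire function of exponential type zero that is bounded on $\mathbb R$ is constant (Boas, 1954, Ch. 6). This contradicts $r'(0)=1$.

*The cone is symmetric.* We now have $\mathfrak g'=\mathfrak k\oplus\mathfrak p$, which is closed under adjoints. Its elements have range in $\{x_{00}=0\}=E_0^\perp$, so they all annihilate $E_0$. For $B\in\mathcal V_{j0}$ we have $\rho(B)E_0=B+B^\top$, so $\mathcal V_{j0}=0$. Thus $D=E_0+\mathcal C$ for a cone $\mathcal C\subset E_0^\perp$.

The point $I-E_0$ lies in $\mathcal C$, and it lies in the open dual cone because all $d_i>0$. The adjoint of a transitive group is transitive on the dual cone (Vinberg, 1963, Ch. I). Since $G'$ is closed under adjoints, $\mathcal C$ is self-dual.

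As $\dim\mathfrak p=\dim D$, the space $\mathfrak p$ consists of all the operators $L_x$. So $\mathfrak g'$ is the full automorphism algebra, and $\mathfrak k=[\mathfrak p,\mathfrak p]$. A linear Lie algebra contains the derived algebra of its algebraic hull (Borel, 1991, Sec. 7.9), so $\bar{\mathfrak g}\supset\mathfrak k$. Transitivity then gives $\bar{\mathfrak g}=\mathfrak g'$, which proves statement 4.

*Statement 4 implies statement 3.* Take $\bar\lambda_0$ as the Jordan unit, and let $\mathfrak k$ be its stabilizer algebra. If $\bar v=\sum_iv_ic_i$ is a spectral decomposition, then

$$r(\alpha L_{\bar v})\bar\lambda_0=\sum_ir(\alpha v_i)\,c_i\in D$$

for every positive $r$. It remains to find a lift of $v$ with $\bar Y=L_{\bar v}$. Any lift has $\bar Y-L_{\bar v}\in\mathfrak k$, so it suffices to show that the stabilizer algebra of $\lambda_0$ maps onto $\mathfrak k$.

The algebra $\mathfrak k$ is the compact part of a Cartan decomposition of the semisimple algebra $[\bar{\mathfrak g},\bar{\mathfrak g}]$. By Levi's theorem, the latter lifts isomorphically into $\mathrm d\pi^*[\mathfrak g]$. A connected linear semisimple group has finite center, so the lift of $\mathfrak k$ generates a compact group. The barycenter of the orbit of $\lambda_0$ under this group is a fixed point $\lambda_1\in\Omega$ with $\bar\lambda_1=\bar\lambda_0$. The stabilizer algebra of $\lambda_1$ thus maps onto that of $\bar\lambda_1$. By transitivity, the same holds at every point of $\Omega$. ∎

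### 5.3 A Closing Remark on Noise and Momentum

Reduced directions form a linear space, so Theorem 11 also covers their moving averages, and any stochastic estimate once it has been projected onto that space.

The projection matters. The Monte Carlo estimate of $\hat Y$ for dense Gaussians in Kıral et al. (2026, Sec. 3.4) is not symmetric. This cannot make the exact exponential leave $\Omega$. A step function that is valid for every lift, however, is valid for triangular lifts, and so must be exponentially convex of order $P$. For $P\ge2$ no polynomial qualifies, so the estimate should be symmetrized before the series is truncated.

## 6 Discussion

The first-order relation between the two learning rules holds for every open family with a transitive group, whereas the quadratic repair by truncation belongs to symmetric cones alone. Outside that class, the height measures how much freedom remains in approximating the exponential. For the hierarchical Gaussians of Example 7, two global variables already leave LG-BLR as the only safe rule of the form (1) that is accurate to second order.

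These results concern approximations made in the representation on natural parameters, which is the operation that produces the BLR. They do not exclude other retractions. Lin et al. (2021), for example, truncate the exponential in a matrix factor of the precision, which keeps the constraint by introducing terms of higher degree. We have also not classified arbitrary step functions when lifts may be chosen freely. Theorem 15 settles that freedom only for polynomials and entire functions of subexponential growth.

## References

- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- C. Bolley and M. Crouzeix. Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques. *RAIRO Anal. Numér.*, 12:237–245, 1978.
- A. Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.
- L. Dieci and T. Eirola. Positive definiteness in the numerical solution of Riccati differential equations. *Numer. Math.*, 67:303–313, 1994.
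- J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.
- M. S. Gowda, J. Tao, and R. Sznajder. Complementarity properties of Peirce-diagonalizable linear transformations on Euclidean Jordan algebras. *Optim. Methods Softw.*, 27, 2012.
- H. Ishi. Matrix realization of a homogeneous cone. In *Geometric Science of Information*, LNCS 9389, pp. 248–256, 2015.
- H. Ishi and B. Kołodziejek. Characterization of the Riesz exponential family on homogeneous cones. arXiv:1605.03896, 2016.
- N. Jacobson. Derivation algebras and multiplication algebras of semi-simple Jordan algebras. *Ann. of Math.*, 50, 1949.
- B. Jeuris, R. Vandebril, and B. Vandereycken. A survey and comparison of contemporary algorithms for computing the matrix geometric mean. *Electron. Trans. Numer. Anal.*, 39, 2012.
- M. E. Khan and H. Rue. The Bayesian learning rule. *J. Mach. Learn. Res.*, 24, 2023.
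- E. M. Kıral, T. Möllenhoff, and M. E. Khan. The Lie-group Bayesian learning rule. *AISTATS*, 2023. arXiv:2303.04397.
- E. M. Kıral, T. Möllenhoff, K. Tojo, M. E. Khan, and K. Bannai. Variational learning with Lie group exponential families. arXiv:2611.04513, 2026.
- W. Lin, M. Schmidt, and M. E. Khan. Handling the positive-definite constraint in the Bayesian learning rule. *ICML*, 2020. arXiv:2002.10060.
- W. Lin, F. Nielsen, M. E. Khan, and M. Schmidt. Tractable structured natural-gradient descent using local parameterizations. *ICML*, 2021. arXiv:2102.07405.
- H. Shima. Homogeneous Hessian manifolds. *Ann. Inst. Fourier*, 30(3):91–128, 1980.
- È. B. Vinberg. The Morozov–Borel theorem for real Lie groups. *Dokl. Akad. Nauk SSSR*, 141, 1961.
- È. B. Vinberg. The theory of homogeneous convex cones. *Tr. Mosk. Mat. Obs.*, 12:303–358, 1963.
- D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

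## Appendix A. The Lie Algebra of a Split Action

In this appendix, orthogonality refers to $\beta$ and weights refer to the adjoint action of $\mathfrak a$. That action is diagonalizable, since $\mathfrak a$ consists of commuting self-adjoint operators. Two weight spaces are orthogonal unless their weights sum to zero. The weights $a_j-a_i$ of the spaces $\rho(\mathcal V_{ji})$ are distinct and nonzero, and no two of them are opposite.

The form $\beta$ is negative definite on $\mathfrak k$ and positive definite on $\mathfrak p$. For $U\in\mathfrak t$, the number $\beta(U,U)$ is a sum of squares of real eigenvalues, and it vanishes exactly when $U\in\mathfrak u$. We will repeatedly use the following consequence:

$$X\in\bar{\mathfrak g},\quad\beta(X,\mathfrak t)=0,\quad\beta(X,X)\ge0\qquad\Longrightarrow\qquad X\in\mathfrak u. \tag{8}$$

To see this, write $X=W+U$ with $W\in\mathfrak k$ and $U\in\mathfrak t$. Then $0\ge\beta(W,W)=\beta(X,X)+\beta(U,U)$, so $W=0$ and $U\in\mathfrak u$.

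### A.1 Proof of Lemma 4

If $W+U$ is skew-adjoint, then $U$ is skew-adjoint with real spectrum, so $U=0$. Thus $\mathfrak k$ contains all skew-adjoint elements of $\bar{\mathfrak g}$. It follows that $\mathfrak l=\mathfrak k\oplus\mathfrak p$ is a subalgebra containing $\mathfrak a$. The sum is orthogonal, and $\beta$ is nondegenerate on it. Hence $\bar{\mathfrak g}=\mathfrak l\oplus\mathfrak l^\perp$, and $\mathfrak l^\perp$ is spanned by weight vectors.

For $X=W+U\in\mathfrak l^\perp$ we have

$$0\le\beta(U,U)=\beta(X,X)+\beta(W,W)\le\beta(X,X),$$

so $\beta$ is positive semidefinite on $\mathfrak l^\perp$. A vector of weight zero in $\mathfrak l^\perp$ is orthogonal to both $\mathfrak a$ and $\mathfrak u$. By (8) it lies in $\mathfrak u$, and so it vanishes. A vector of nonzero weight is isotropic, so by the Cauchy–Schwarz inequality it is orthogonal to all of $\mathfrak l^\perp$. Therefore $\mathfrak l^\perp=\mathfrak n$, which proves part 1.

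By (8), $\mathfrak n\subset\mathfrak u$, and the decomposition of $\mathcal N$ is its weight decomposition. For $B\in\mathcal V_{kj}$ and $B'\in\mathcal N_{ji}$ we have $BB'=[B,B']$. This lies in $\mathcal N_{ki}$ because $\mathfrak n$ is an ideal, which proves part 2.

If $X\in\mathfrak p$ commutes with $\mathfrak a$, subtract its orthogonal projection onto $\mathfrak a$. The remainder is orthogonal to $\mathfrak t$, so by (8) it lies in $\mathfrak p\cap\mathfrak u=0$.

Now let $X\in\mathfrak p$ be arbitrary, and let $K$ be the closure of the group generated by $\exp\mathfrak k$. This compact group of orthogonal operators preserves $D$, fixes $I$, and normalizes $\bar{\mathfrak g}$. Choose $A_0\in\mathfrak a$ on which no nonzero weight vanishes, and let $X'$ maximize $\beta(\cdot,A_0)$ over the $K$-conjugates of $X$. Then $\beta(W,[X',A_0])=0$ for all $W\in\mathfrak k$. Since $[X',A_0]\in\mathfrak k$, this commutator is zero. So $X'$ commutes with $\mathfrak a$ and lies in $\mathfrak a$, which proves part 3. ∎

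### A.2 Proof of Lemma 13

Define $Z_0\in\mathfrak l$ by requiring $\beta(Z_0,X)=\operatorname{Tr}(\operatorname{ad}X|_{\mathfrak n})$ for all $X\in\mathfrak l$. The right side vanishes on $[\mathfrak l,\mathfrak l]$ and on $\mathfrak k$. So $Z_0$ is central in $\mathfrak l$ and lies in $\mathfrak p$. By Lemma 4, $Z_0=\rho(\sum_iz_iE_i)$ with $z_0=0$.

The right side is positive at $X=\rho(\sum_iiE_i)$, so $Z_0\neq0$. Thus

$$0<\beta(Z_0,Z_0)=\sum_{i<j}(z_j-z_i)\dim\mathcal N_{ji}.$$

Choose $i<j$ with $\mathcal N_{ji}\ne0$ and $z_j\ne z_i$. Let $J=\{l\ge1:z_l=z_j\}$, and let $N$ be a nonzero element of $\rho(\mathcal N_{ji})$. Since $j\in J$ and $i\notin J$, the operator $Z=\rho(E_J)$ satisfies $[Z,N]=N$.

It remains to show that every nonzero weight $\gamma$ of $\mathfrak l$ vanishes on $Z$. Taking adjoints shows that $-\gamma$ is also a weight of $\mathfrak l$. We may therefore assume that $-\gamma$ is not a weight of $\mathfrak u$. A nonzero vector of weight $\gamma$ in $\mathfrak l$ is then isotropic and orthogonal to $\mathfrak t$. By (8) it equals $\rho(B)$ for some nonzero $B\in\mathcal V_{lk}$, and $\gamma=a_l-a_k$.

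Centrality of $Z_0$ gives $z_l=z_k$. Every element of $\mathfrak l$ is the adjoint of an operator with range in $E_0^\perp$, so it annihilates $E_0$. This forces $k\ne0$, since otherwise $\rho(B)E_0=B+B^\top\neq0$. Hence $k$ and $l$ lie both inside or both outside $J$, and $\gamma(Z)=0$. So $Z$ commutes with $\mathfrak l$, and in particular with $\mathfrak k$. ∎
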